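# On the Cost of a Transformation in Score Matching with Many Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weight function in generalized score matching amounts to a transformation of the data, and Kume and Walker have proposed transforming to normality. We find what a transformation costs in a polynomial exponential family of growing degree. On a bounded interval, a regular weight defines a spectral density. The efficiencies relative to maximum likelihood converge to $1-\rho_j^2$, where the $\rho_j$ are the canonical correlations between the past and future of the corresponding time series. The limit does not depend on the distribution of the data. Only the arcsine transformation loses nothing, while an exact transformation to normality has worst-case efficiency tending to zero. The generalized method of moments loses nothing with any two regular weights whose ratio is analytic and not rational. For gamma data of shape at least one, a Box–Cox power $\lambda\in(1/4,3/4)$ has limiting worst-case efficiency $\cos^2(2\pi\lambda)$.

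## 1 Introduction

Generalized score matching, see Hyvärinen (2005, 2007) and Yu et al. (2019), estimates the parameter $\theta\in\mathbb R^p$ of a density $f(x\mid\theta)$ by minimizing
$$\sum_{i=1}^n\big\{w\,s_\theta^2+2(w\,s_\theta)'\big\}(x_i),\qquad s_\theta=\{\log f(\cdot\mid\theta)\}',\tag{1}$$
for a weight function $w$. Kume and Walker (2026) observe that this is ordinary score matching for $g(X)$, where $w=1/(g')^2$. They argue that $g$ should make the sample close to normal, and implement this with the Box–Cox family. They propose that this one weight can replace a generalized method of moments (GMM) estimator built from several.

Their examples have two parameters, but they end by writing down the estimator for an exponential family with $p$ statistics. We ask how much a given transformation costs as $p$ grows, when the statistics are $x,\dots,x^p$. The results are as follows, the first three being for a bounded interval.

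1. For a regular weight, the entire spectrum of efficiencies converges, to a limit that depends on $g$ alone. The ratio of generalized variances tends to the reciprocal of the constant in the strong Szegő theorem.

2. Among all transformations, the arcsine is the only one whose worst-case efficiency tends to one. For the exact transformation to normality it tends to zero.

3. Two regular weights, however poor each is alone, make GMM fully efficient in the limit if their ratio is analytic and not rational. We also settle the rational case.

4. For gamma and Weibull data we find the limiting worst-case efficiency of every admissible Box–Cox power. For the cube root of a gamma variable it is $1/4$.

Earlier work gives criteria and bounds. Nagai and Yano (2026) characterize exact efficiency of score matching in a given model, and Ebner et al. (2024) attain efficiency with test functions that depend on $\theta$. Koehler et al. (2023) bound the efficiency by isoperimetric constants, and Pabbaraju et al. (2023) bound it for polynomial families of fixed degree. For growing degree, Janofsky (2018) and Fan et al. (2026) study rates and model selection, and Miyatake (2026) proves exponential variance growth for polynomial approximation of scores on the line. The best choice of weight is listed as open by Shetty et al. (2026). We know of no earlier calculation of the limiting efficiencies. The time series quantities that appear in them are those of Jewell and Bloomfield (1983).

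Section 2 expresses efficiency through angles between subspaces. Section 3 states the results for one weight, and Section 4 the result for GMM. Section 5 treats gamma and Weibull data. Section 6 contains the proofs for Sections 3 and 4.

## 2 Generalized score matching and efficiency

Let $f$ be a positive $C^1$ density on an open interval, with all moments finite, and consider
$$f(x\mid\theta)\propto f(x)\exp\Big(\sum_{j=1}^p\theta_jx^j\Big).\tag{2}$$
The true value is $\theta=0$, which can always be arranged by shifting the parameter. Inner products and norms are those of $L^2(f)$. We write $\mathcal P_p$ for the polynomials of degree at most $p$, $\Pi[S]$ for the orthogonal projection onto $S$, and $P_p=\Pi[\mathcal P_p]$.

Put $L_wu=-(wfu')'/f$. A positive $C^1$ weight is *admissible* if, for every polynomial $u$, the function $wfu$ is integrable and vanishes at both ends, and $L_wu\in L^2(f)$. Integration by parts then gives
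$$\langle L_wu,y\rangle=\int w\,u'y'f\,dx,\tag{3}$$
where $y$ is a polynomial, or a $C^1$ function whose derivative has compact support.

Let $v_j=jx^{j-1}$ and $\eta_j=L_wx^j$. The minimizer of (1) is
$$\widehat\theta=\Big\{\sum_i(wvv^\top)(x_i)\Big\}^{-1}\sum_i\eta(x_i).$$
Hence $\sqrt n\,\widehat\theta\to N(0,\Sigma)$, with
$$\Sigma^{-1}=M^\top K^{-1}M,\qquad M_{jk}=\langle\eta_j,x^k\rangle,\quad K_{jk}=\langle\eta_j,\eta_k\rangle .$$
The same formula holds for optimally weighted GMM (Hansen, 1982). There $\eta$ collects the functions from all the weights, with linearly dependent ones removed.

Let $I$ be the Fisher information, that is, the covariance matrix of $(X,\dots,X^p)$. The *efficiencies* $e_{p,1}\le\dots\le e_{p,p}$ are the eigenvalues of $(\Sigma I)^{-1}$, and we set $e_{p,j}=1$ for $j>p$. Thus $e_{p,1}$ is the worst efficiency over all linear functions of $\theta$, and $\prod_je_{p,j}=\det I^{-1}/\det\Sigma$.

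**Lemma 2.1.** *Let $S_p$ be spanned by the constants and the spaces $L_w\mathcal P_p$ of the weights in use. The numbers $(1-e_{p,j})^{1/2}$ are the singular values of $(1-\Pi[S_p])P_p$. For a single weight,*
$$e_{p,1}=\min_{0\ne y\in L_w\mathcal P_p}\|P_py\|^2/\|y\|^2.\tag{4}$$

*Proof.* For $u=\sum_jc_j(x^j-EX^j)$ we have $c^\top Ic=\|u\|^2$ and $c^\top\Sigma^{-1}c=\|\Pi[S_p]u\|^2$. The constants lie in both $\mathcal P_p$ and $S_p$, and are orthogonal to $u$ and to every $\eta_j$. This proves the first claim. For a single weight, (3) shows that $L_w\mathcal P_p$ has dimension $p$, as does the space of centered polynomials. The projections from each of these spaces to the other are adjoint, so they have the same singular values. □

The case where every $e_{p,j}$ equals one corresponds to the criterion of Nagai and Yano (2026).

## 3 Weight functions and spectral densities

In Sections 3, 4 and 6 the interval is $(-1,1)$ and
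$$f=f_0e^{r},\qquad f_0=(1-x)^\alpha(1+x)^\beta,\qquad \alpha,\beta>-1,\quad r\in C^1[-1,1].\tag{5}$$
This covers every member of every polynomial exponential family with a uniform or beta base density. Write $w=(1-x^2)a$, and call $w$ *regular* if $a$ is positive and $C^1$ on $[-1,1]$. Regular weights are admissible. To any weight we attach the even function
$$A(t)=a(\cos t)=\Big\{\frac{d}{dt}\,g(\cos t)\Big\}^{-2}.$$

Let $z=e^{it}$. In $L^2$ of the circle, let $H^2$ and $H^2_-$ be the closed spans of $\{z^k:k\ge0\}$ and $\{z^k:k<0\}$, with projections $P_+$ and $P_-$. We allow complex scalars, which changes no singular value.

For a regular weight, consider a stationary time series with spectral density $A$. Its future and past are isometric to $\sqrt A\,H^2$ and $\sqrt A\,H_-^2$. Their canonical correlations $\rho_1\ge\rho_2\ge\cdots$ are the singular values of $\Pi[\sqrt A\,H_-^2]\,\Pi[\sqrt A\,H^2]$.

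**Theorem 3.1.** *For every density (5) and every regular weight, as $p\to\infty$,*
$$\sum_{j\ge1}\big|e_{p,j}-(1-\rho_j^2)\big|\to0 .$$
*Moreover,*
$$\frac{\det I^{-1}}{\det\Sigma}\to\exp\Big(-\sum_{k\ge1}kc_k^2\Big),\qquad c_k=\frac1\pi\int_0^\pi\log A(t)\cos kt\,dt.\tag{6}$$

So the total loss stays bounded as parameters are added, and its limit does not involve $f$. A weight is inefficient exactly to the extent that its time series is predictable. A rational weight gives an ARMA series, for which only finitely many $\rho_j$ are nonzero (Jewell and Bloomfield, 1983).

As an example, take data on $[l,m]\subset(0,\infty)$, and a power weight corrected at the boundary,
$$w_\xi(x)=(x-l)(m-x)\,x^\xi.\tag{7}$$
After rescaling, $A\propto|1+\tau z|^{2\xi}$ with $\tau=(\sqrt m-\sqrt l)/(\sqrt m+\sqrt l)$. Then $|c_k|=|\xi|\tau^k/k$, and the limit (6) is $(1-\tau^2)^{\xi^2}$.

The normalizing weight is not regular, so we also need a result for all weights. Let $m_1$, $m_0$ and $m_{-1}$ be the arithmetic, geometric and harmonic means of $A$ over $(0,\pi)$.

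**Theorem 3.2.** *Let $f$ satisfy (5) and let $w$ be admissible. If $A$ and $1/A$ are both integrable, then*
$$\limsup_{p\to\infty}e_{p,1}\le m_{-1}/m_0 .$$
*Otherwise $e_{p,1}\to0$.*

**Corollary 3.3.** *Let $f$ satisfy (5), with distribution function $F$. An admissible weight has $e_{p,1}\to1$ if and only if $g$ is an affine function of $\arcsin x$. The transformation $g=\Phi^{-1}\circ F$ to a standard normal variable is admissible, and has $e_{p,1}\to0$.*

*Proof.* The equality $m_{-1}=m_0$ forces $A$ to be constant, which is the arcsine case. In that case every $\rho_j$ is zero and Theorem 3.1 applies.

For $g=\Phi^{-1}\circ F$ we have $\sqrt w=\Phi'(g)/f$. Mills' ratio gives, as $x\to1$,
$$g^2\asymp\log\frac1{1-x},\qquad w\asymp(1-x)^2\log\frac1{1-x},$$
and similarly at $-1$. So $wf$ vanishes at the ends, and $(wf)'/f=-2g\sqrt w-wf'/f$ is bounded. Hence $w$ is admissible. Finally $A(t)\asymp t^2\log(1/t)$ near zero, so $1/A$ is not integrable. □

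## 4 GMM with two weight functions

A second weight usually removes the whole loss, although it is chosen without reference to $f$ or $p$.

**Theorem 4.1.** *Let $f$ satisfy (5). Consider GMM with two regular weights whose ratio $w_1/w_2$ is analytic on a neighborhood of $[-1,1]$.*

*(i) If the ratio is not rational, then $\sum_j(1-e_{p,j})\to0$.*

*(ii) Suppose $w_1/w_2=n_1/n_2$ for coprime polynomials, the larger of whose degrees is $d$. If $(1-x^2)n_1/w_1\in\mathcal P_d$, the conclusion of (i) holds. Otherwise $\limsup_pe_{p,1}<1$.*

In particular, any two weights (7) whose powers differ by a non-integer give $\det I^{-1}/\det\Sigma\to1$. Used separately, both can have a limit arbitrarily close to zero.

## 5 Illustration: Box–Cox weights for gamma and Weibull data

Now take $f\propto x^{\alpha-1}e^{-x}$ on $(0,\infty)$ in (2), with $\alpha$ known. For $p\ge2$ the true value lies on the boundary of the natural parameter space, but $\widehat\theta$, $\Sigma$ and $I$ are defined as before. The Box–Cox weight $w=x^{2-2\lambda}$ is admissible exactly when $\lambda<(\alpha+2)/4$.

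**Theorem 5.1.** *Let $\alpha\ge1$. If $1/4<\lambda<3/4$, then*
$$e_{p,1}\ge\cos^2(2\pi\lambda)\ \text{ for every }p,\qquad\text{and}\qquad\lim_{p\to\infty}e_{p,1}=\cos^2(2\pi\lambda).$$
*For every other admissible $\lambda$, $e_{p,1}\to0$.*

*Proof.* Put $\delta=1-2\lambda$ and $\nu=\alpha-1$. The Laguerre polynomials $\ell_m^\nu$ form an orthogonal basis of $L^2(f)$, with squared norms $h_m=(\alpha)_m/m!$, where $(\alpha)_m$ is the rising factorial. Their differential equation and generating function give
$$L_w\ell_k^{\nu+\delta}=k\,x^\delta\ell_k^{\nu+\delta},\qquad\ell_m^\nu=\sum_{k\le m}\frac{(-\delta)_{m-k}}{(m-k)!}\,\ell_k^{\nu+\delta}.$$
The $\ell_k^{\nu+\delta}$ are orthogonal for $x^\delta f$. Hence, for $k\ge1$, the series $\sum_m\langle L_w\ell_k^{\nu+\delta},\ell_m^\nu\rangle z^m$ is a nonzero multiple of $z^k(1-z)^\delta$.

For $y\in L_w\mathcal P_p$ put $d_i=\langle y,\ell^\nu_{p+1+i}\rangle$. It follows that $\sum_id_iz^i=(1-z)^\delta Q(z)$, where $Q$ ranges over the span of $z^{-1},\dots,z^{-p}$. By (4),
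$$\frac1{e_{p,1}}-1=\max_Q\frac{\sum_{i\ge0}|d_i|^2/h_{p+1+i}}{\sum_{i<0}|d_i|^2/h_{p+1+i}}.\tag{8}$$
Let $\Lambda$ be the supremum of $\sum_{i\ge0}|d_i|^2/\sum_{i<0}|d_i|^2$ over such $Q$ of all degrees. Since $h_m$ is nondecreasing, (8) is at most $\Lambda$. Since $h_{p+1+i}/h_p\to1$ for each $i$, Fatou's lemma applied to each fixed $Q$ shows that (8) tends to $\Lambda$.

Suppose $|\delta|<1/2$. On the circle,
$$(1-z)^\delta Q=\phi\,(1-\bar z)^\delta Q,\qquad\phi=e^{i\delta(t-\pi)},\quad0<t<2\pi.$$
The function $(1-z)^\delta$ is outer in $H^2$. By Beurling's theorem, the functions $(1-\bar z)^\delta Q$ are therefore dense in $H_-^2$, and so $\Lambda/(1+\Lambda)=\|P_+\phi P_-\|^2$. This operator has matrix
$$-\frac{\sin\pi\delta}{\pi}\,\frac1{j+k+1-\delta},\qquad j,k\ge0.$$
The Hilbert matrix $\{1/(j+k+c)\}_{j,k\ge0}$ has norm $\pi$ for $c\ge1/2$ (see Rosenblum, 1958). Thus $1/(1+\Lambda)=\cos^2\pi\delta=\cos^2(2\pi\lambda)$.

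If $\delta\le-1/2$, then $Q=z^{-1}$ gives $\Lambda=\infty$, because $(1-z)^\delta\notin H^2$. If $\delta\ge1/2$, note that $d_{-1},\dots,d_{-p}$ can be prescribed freely. Since $Q$ has no constant term, $d_0=-\sum_{k\ge1}d_{-k}(\delta)_k/k!$. So $\Lambda\ge\sum_{k\ge1}\{(\delta)_k/k!\}^2=\infty$. □

This is again $1-\rho_1^2$, now for the fractional noise with spectral density $|1-z|^{2\delta}$. The range $|\delta|<1/2$ is the classical one in which its past and future are at a positive angle (Helson and Szegő, 1960).

The square root is efficient for every $p$. The cube root, which is the usual normalizing power for a gamma variable, has limit $1/4$ whatever the shape.

If $X$ is Weibull with shape $k$, then $X^k$ is exponential. So with statistics $x^k,\dots,x^{pk}$ the theorem holds with $\lambda/k$ in place of $\lambda$. The likelihood-based Box–Cox power has $\lambda/k\approx0.265$ (Hernandez and Johnson, 1980), where the limit is below $0.01$.

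## 6 Theoretical results

We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm. Two standard facts are used repeatedly. The $\ell^2$ distance between the singular value sequences of two operators is at most their Hilbert–Schmidt distance. If $N_p\to0$ strongly and $\|C\|_2<\infty$, then $\|N_pC\|_2\to0$.

We also use three classical theorems. In the first two, $h$ is positive and integrable on $(-1,1)$, with orthonormal polynomials $q_k$ and leading coefficients $\kappa_k(h)>0$; see Simon (2005, Chapter 13).

1. (Rakhmanov.) $\int xq_kq_{k+1}h\to1/2$ and $\int xq_k^2h\to0$. Consequently $q_k^2h\,dx$ converges weakly to the law of $\cos t$, with $t$ uniform on $(0,\pi)$.

2. (Szegő.) $4^k/\kappa_k(h)^2\to\pi\exp\{\pi^{-1}\int_0^\pi\log h(\cos t)\,dt\}$, including when the right side is zero.

3. (Widom, 1976.) Let $T(\phi)=P_+\phi|_{H^2}$. If $\psi=\sum\psi_kz^k$ has $\sum(|\psi_k|+|k||\psi_k|^2)<\infty$, then $\det\{T(e^{-\psi})T(e^\psi)\}=\exp\sum_{k\ge1}k\psi_k\psi_{-k}$.

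From now on $q_k$ refers to $f$. Let $J_k$ be the orthonormal Jacobi polynomials for $f_0$, and put $L_0u=-\{(1-x^2)f_0u'\}'/f_0$. With $\mu_k=k(k+\alpha+\beta+1)$,
$$L_0J_k=\mu_kJ_k,\qquad\int(1-x^2)J_k'J_l'f_0\,dx=\mu_k1(k=l).\tag{9}$$
The norm $\|\cdot\|_0$ of $L^2(f_0)$ is equivalent to $\|\cdot\|$.

The first step replaces the differential operator $L_w$ by multiplication by $a$.

**Lemma 6.1.** *For a regular weight, $\|\Pi[S_p]-\Pi[a\mathcal P_p]\|_2\to0$.*

*Proof.* Define $BJ_0=J_0$ and $BJ_k=L_wJ_k/\mu_k$ for $k\ge1$, so that $S_p=B\mathcal P_p$ for every $p$. We have
$$L_wu=aL_0u-(a'+ar')(1-x^2)u'.$$
By (9), $\|BJ_k-aJ_k\|_0^2=O(1/\mu_k)$, which is summable. So $B=a+C$ with $C$ Hilbert–Schmidt, and $B$ is Fredholm of index zero.

To see that $B$ is injective, suppose $Bu=0$ with $u=\sum b_kJ_k$. Taking the mean under $f$ gives $b_0=0$. The polynomials $u_N=\sum_{k=1}^Nb_kJ_k/\mu_k$ are bounded in norm, and $L_wu_N\to Bu=0$. By (3) and (9),
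$$\min(ae^r)\sum_{k=1}^N|b_k|^2/\mu_k\le\langle L_wu_N,u_N\rangle\to0 .$$
Hence $u=0$, and $B$ is invertible.

For $u\in\mathcal P_p$, the function $Bu-a(1-P_p)a^{-1}Cu$ lies in $a\mathcal P_p$. Therefore
$$\|(1-\Pi[a\mathcal P_p])\Pi[S_p]\|_2\le\|a\|_\infty\,\|(1-P_p)a^{-1}C\|_2\,\|B^{-1}\|\to0 .$$
Finally, projections of equal finite rank satisfy $\|\Pi-\Pi'\|_2^2=2\|(1-\Pi)\Pi'\|_2^2$. □

The space $a\mathcal P_p$ is the graph $\{u+Y_pu:u\in\mathcal P_p\}$ of
$$Y_p=(1-P_p)\,a\,(P_pa|_{\mathcal P_p})^{-1}P_p .$$
Likewise $AH^2$ is the graph of $Z=\Gamma\,T(A)^{-1}$, where $\Gamma=P_-A|_{H^2}$. To compare them we count degrees downward from $p$, as Breuer and Duits (2017) do for orthogonal polynomial ensembles. Define an isometry $U_p$ by $U_pq_k=z^{p-k}$. Then $U_pP_p=P_+U_p$, and $U_pU_p^*\to1$ strongly.

**Lemma 6.2.** *For a regular weight, $U_paU_p^*\to A$ strongly, and $Z_p=U_pY_pU_p^*|_{H^2}$ satisfies $\|Z_p-Z\|_2\to0$.*

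*Proof.* The three-term recurrence and Rakhmanov's theorem give $U_pxU_p^*\to\cos t$ strongly. The first claim follows for polynomial $a$, and then for continuous $a$ by uniform approximation.

Let $\Gamma_p=P_-U_paU_p^*|_{H^2}$. If $a$ is a polynomial, the nonzero entries of $\Gamma_p$ lie in a fixed finite block, so $\|\Gamma_p-\Gamma\|_2\to0$. For general $a$, the commutator $aP_p-P_pa$ has kernel $\{a(x)-a(y)\}\sum_{k\le p}q_k(x)q_k(y)$. Comparing this with the case $a(x)=x$ gives
$$\|\Gamma_p\|_2=\|(1-P_p)aP_p\|_2\le\|a'\|_\infty\|(1-P_p)xP_p\|_2\le\|a'\|_\infty ,$$
since the last operator has rank one. The same bound holds for $\Gamma$ by Fatou's lemma. Both operators are linear in $a$, and polynomials are dense in $C^1[-1,1]$. So $\|\Gamma_p-\Gamma\|_2\to0$ in general.

The operators $T_p=P_+(U_paU_p^*+1-U_pU_p^*)|_{H^2}$ are self-adjoint and bounded below by $\min(1,\min a)$. They converge strongly to $T(A)$, so their inverses converge strongly too. Since $Z_p=\Gamma_pT_p^{-1}$,
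$$\|Z_p-Z\|_2\le\|\Gamma_p-\Gamma\|_2\|T_p^{-1}\|+\|\{T_p^{-1}-T(A)^{-1}\}\Gamma^*\|_2\to0.\qquad\square$$

*Proof of Theorem 3.1.* Let $G$ be the graph of a compact operator from a subspace $E$ to $E^\perp$, with singular values $\sigma_j$. The singular value decomposition shows that $(1-\Pi[G])\Pi[E]$ and $\Pi[E^\perp]\Pi[G]$ both have singular values $\sigma_j/(1+\sigma_j^2)^{1/2}$. By Lemmas 2.1, 6.1 and 6.2, the sequence $\{(1-e_{p,j})^{1/2}\}_j$ therefore converges in $\ell^2$ to the singular values of $P_-\Pi[AH^2]$.

Write $A=|b|^2$ with $b=\exp(c_0/2+\sum_{k\ge1}c_kz^k)$. Both $b$ and $1/b$ are bounded and analytic in the disc. Multiplication by $\bar b/|b|$ is unitary. It takes $\sqrt A\,H^2_-$ to $\bar bH_-^2=H_-^2$, and it takes $\sqrt A\,H^2$ to $\bar bH^2=AH^2$. So the limiting singular values are the $\rho_j$. Squaring gives the first claim, and with it $\prod_je_{p,j}\to\prod_j(1-\rho_j^2)$.

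Also $AH^2=\phi H^2$ for the unimodular function
$$\phi=\bar b/b=\exp\sum_{k\ge1}c_k(z^{-k}-z^k).$$
Hence the $\rho_j$ are the singular values of $P_-\phi|_{H^2}$, and $\prod_j(1-\rho_j^2)=\det\{T(\bar\phi)T(\phi)\}$. Widom's formula applies because $\log A$ is $C^1$, and it gives (6). □

*Proof of Theorem 3.2.* Put $\mathcal E(y)=\int(1-x^2)(y')^2f\,dx$. We need two inequalities:
$$\mathcal E(u)\le\{1+o(1)\}\,p^2\|u\|^2\quad\text{uniformly for }u\in\mathcal P_p,\tag{10}$$
$$\|(1-P_{p-1})y\|^2\le c\,p^{-2}\mathcal E(y)\quad\text{for }y\in C^1[-1,1],\tag{11}$$
where $c$ depends only on $f$. For (10), fix a polynomial $s$ with $|s^2e^{-r}-1|\le\varepsilon$. Applying (9) to $su$ gives
$$\|\sqrt{1-x^2}\,su'\|_0\le\mu_{p+\deg s}^{1/2}\|su\|_0+\|s'u\|_0.$$
Let $p\to\infty$ and then $\varepsilon\to0$. For (11), Bessel's inequality for the system $(J_k')$ gives $\sum_k\mu_k(\int yJ_kf_0)^2\le\int(1-x^2)(y')^2f_0$. Now use the equivalence of the norms.

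We test the efficiency on a single polynomial, in the spirit of Newman and Rudin (1952). Let $\tilde q_k$ be orthonormal for $wf$, and let $u_p$ be the polynomial with mean zero and $u_p'=\tilde q_{p-1}$. Put
$$\gamma_p=\langle u_p,q_p\rangle=\frac{\kappa_{p-1}(wf)}{p\,\kappa_p(f)} .$$
Since $wf$ is bounded, $m_0$ is well defined and finite. The geometric mean of $\sin^2t$ is $1/4$, so Szegő's theorem gives $p^2\gamma_p^2\to1/m_0\in(0,\infty]$.

By (3), $u_p$ is orthogonal to $S_{p-1}$. So the distance from $u=P_{p-1}u_p$ to $S_{p-1}$ is at least $\langle u,u_p\rangle/\|u_p\|=\|u\|^2/\|u_p\|$. Lemma 2.1 and (10) give
$$e_{p-1,1}\le1-\frac{\|u\|^2}{\|u_p\|^2}=\frac{\gamma_p^2}{\|u_p\|^2}\le\{1+o(1)\}\frac{p^2\gamma_p^2}{\mathcal E(u_p)}.$$
Here $\mathcal E(u_p)=\int a^{-1}\tilde q_{p-1}^2wf\,dx$. By Rakhmanov's theorem its lower limit is at least $1/m_{-1}$. Thus
$$\limsup_pe_{p,1}\le m_{-1}/m_0\qquad\text{if }m_0>0.\tag{12}$$

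Next let $\zeta=L_wu_p$. By (3), $\zeta$ is orthogonal to $\mathcal P_{p-1}$ and $\langle\zeta,u_p\rangle=1$. Hence $\|P_p\zeta\|=1/\gamma_p$. Take a nonzero continuous $\chi$ with $0\le\chi\le1$ and compact support in $(-1,1)$, and let $y'=\chi a\tilde q_{p-1}$. Then
$$D_p:=\langle\zeta,y\rangle=\int\chi a\,\tilde q_{p-1}^2wf\,dx\to\frac1\pi\int_0^\pi\chi(\cos t)A(t)\,dt,$$
and $\mathcal E(y)\le D_p$. By (11), $D_p^2\le\|\zeta\|^2c\,p^{-2}D_p$. So (4) gives $e_{p,1}\le c/(p^2\gamma_p^2D_p)$. Letting $p\to\infty$ and then $\chi\uparrow1$,
$$\limsup_pe_{p,1}\le c\,m_0/m_1.\tag{13}$$
If $m_0=0$ or $A$ is not integrable, the theorem follows from (13). In all other cases it follows from (12). □

*Proof of Theorem 4.1.* (i) We first show that $A_1H^2+A_2H^2$ is dense in $L^2$ of the circle, by the continuation argument of Douglas et al. (1970). Suppose $h\ne0$ is orthogonal to it. Then $k_i=A_i\bar h$ are nonzero elements of $H^2$, and $k_1=Rk_2$ on the circle, where
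$$R(z)=(w_1/w_2)\{(z+z^{-1})/2\}$$
is analytic near the circle. The functions $k_1$ and $Rk_2$ have the same Laurent coefficients, so they agree just inside the circle. Thus $k_1/k_2$ continues $R$ meromorphically to the disc, and $R(1/z)=R(z)$ continues it to the sphere. So $R$ is rational. By its symmetry it is a rational function of $z+z^{-1}$, contrary to assumption.

Let $N_p=1-\Pi[S_p]$, where $S_p$ now uses both weights. Lemma 6.1 gives $\|N_p\Pi[a_i\mathcal P_p]\|_2\to0$ for $i=1,2$. If $h\in H^2$ then $U_p^*h\in\mathcal P_p$, and by Lemma 6.2,
$$N_pU_p^*A_ih=N_pa_iU_p^*h+o(1)\to0 .$$
By density, $N_pU_p^*\to0$ strongly on all of $L^2$.

Let $Y_p$, $Z_p$ and $Z$ belong to $w_1$. The operators $P_p+Y_p$ are uniformly bounded and have range $a_1\mathcal P_p$. Therefore
$$\|N_pP_p\|_2\le\|N_p(P_p+Y_p)\|_2+\|Z_p-Z\|_2+\|N_pU_p^*Z\|_2\to0 .$$
The square of the left side is $\sum_j(1-e_{p,j})$.

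(ii) We may take $n_1,n_2>0$ on $[-1,1]$. Then $w=w_1/n_1=w_2/n_2$ is regular, and we let $a$, $A$, $Y_p$ and $Z$ belong to it. For $p\ge d$, coprimality and a dimension count give $n_1\mathcal P_{p-1}+n_2\mathcal P_{p-1}=\mathcal P_{p+d-1}$. So the GMM space is the space $S_{p+d}$ of the single weight $w$. By Lemma 6.1 we may replace it by the graph of $Y_{p+d}$.

The distance from $u\in\mathcal P_p$ to this graph lies between $\|Y_{p+d}u\|/(1+\|Y_{p+d}\|^2)^{1/2}$ and $\|Y_{p+d}u\|$. By Lemma 6.2, both the operator norm and the Hilbert–Schmidt norm of $Y_{p+d}P_p$ converge to those of $Z$ restricted to $z^dH^2$. So the total loss tends to zero if this restriction vanishes, and otherwise $\limsup_pe_{p,1}<1$.

The restriction vanishes exactly when $z^dH^2\subset AH^2$, that is, when $z^d/A\in H^2$. Since $A$ is even, this says that $1/a\in\mathcal P_d$. □

## 7 Discussion

With many polynomial statistics on a bounded interval, the best transformation is determined by the statistics and not by the shape of the data. The arcsine turns polynomials into trigonometric polynomials, and any other regular choice pays for the variation of $\log|dg(\cos t)/dt|$ through (6). A single weight can therefore replace GMM, as Kume and Walker propose, but in this regime it has to be $1-x^2$.

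These results concern asymptotic covariances, so $n\to\infty$ before $p\to\infty$, and the weight is held fixed. The statements about $e_{p,1}$ concern the worst linear function of $\theta$, which changes with $p$. They do not conflict with the good performance of Box–Cox weights reported for two parameters. We have not obtained rates in $p$, or treated a degree that grows with the sample size.
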